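# When the Limiting Spectrum Determines a Block Model Among All Graph Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fréchet mean for the adjacency spectral distance sees a sample of graphs only through its eigenvalues, and it has been approximated by a stochastic block model with a matching spectrum. We ask whether such a match certifies that the data have communities, when the data may come from any bounded kernel. For sparse graphs of growing degree, the limiting spectrum consists of a bulk law and a list of outliers. Consider an assortative planted partition whose communities have distinct expected degrees. We prove that its limiting spectrum determines it among all kernels if it has two communities, or if the across-community density is small enough. With three or more communities and low enough contrast, it has exactly the limiting spectrum of a kernel with no communities, although of no other block model. We also characterize the compactly supported symmetric laws that become bulk laws after free convolution with a semicircle law.

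## 1 Introduction

Spectral methods for samples of graphs replace each graph by the eigenvalues of its adjacency matrix. Ferguson and Meyer [1] average graphs in this way. They approximate the Fréchet mean by a stochastic block model whose largest eigenvalues match those of the sample, and they check the fit by comparing histograms of eigenvalues. They observe that the largest eigenvalues do not single out one block model, and suggest that the bulk would.

For a match to say something about the data, more is needed. The block model must be singled out among all the kernels that could have produced the sample. This is an infinite-dimensional inverse problem, and it is the subject of this paper.

We consider graphs on $n$ vertices drawn from a bounded kernel, with a density parameter satisfying
$$\rho_n\to0,\qquad \rho_n=\Omega(\ln^3(n)/n).\tag{1}$$
The limiting spectrum consists of the bulk law, at scale $\sqrt{n\rho_n}$, and the outliers, at scale $n\rho_n$. We do not consider finer statistics, such as fluctuations. For planted partitions with at least three communities and distinct degrees, the answer turns out to depend on the contrast between the communities.

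The proof rests on two intermediate results. (1) Every bulk law obeys an inequality that mixtures of semicircle laws saturate. Combined with a count of zeros on a Riemann surface, this makes nearly disconnected block models rigid. (2) At low contrast, a small set of vertices can be arranged so as to correct all but finitely many moments of the bulk law exactly, without moving the outliers.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 relates the Fréchet mean to the limiting spectrum. Section 5 states the results, and Section 6 applies them to the validation of a fitted model. The proofs are in the appendices.

## 2 State of the Art

The methods of [1, 2] fit a block model to the largest eigenvalues. These converge to the eigenvalues of the kernel, which do not determine it; see [3, 4] for examples. Parametric models have also been fitted to the spectral density, with identifiability as a hypothesis [5].

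The bulk law is that of a Wigner matrix with a variance profile. It is described by a quadratic vector equation [6], and its moments are sums of tree densities [7]. On the inverse side, 0/1 profiles shaped like Young diagrams have been studied in [8, 9]. Two of them have the same law exactly when they have the same diagonal profile [9].

Uniqueness among all kernels is known when subgraph densities are available. A constant kernel is determined by its edge density and its eigenvalues [10]. Lovász and Sós showed that every block model is determined by finitely many subgraph densities [11]. The limiting spectrum gives much less: the cycle densities, and one sum of tree densities for each size. We are not aware of earlier work deciding whether this suffices for an open set of block models, in either direction.

Two ideas in our proofs come from elsewhere. The rescaling argument of Appendix D is modelled on the local analysis of finite mixtures by Gassiat and van Handel [12]. Appendix E uses the theorem of Bercovici and Voiculescu [13] on perturbations of the semicircle law.

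## 3 Notation

We write $\sigma(G)\in\mathbb R^n$ for the sorted adjacency eigenvalues of $G$, and $d_A(G,G')=\|\sigma(G)-\sigma(G')\|_2$.

### 3.1 Random Graphs

A *kernel* is a bounded symmetric measurable function $f:[0,1]^2\to[0,\infty)$. Its integral operator is $L=L_f$, and its degree function is $d=L1$. The inner product of $L^2[0,1]$ is $(\cdot,\cdot)$.

In the graph $G(n,\rho_nf)$, the vertices receive independent uniform labels $x_i$, and edges appear independently with probabilities $\rho_nf(x_i,x_j)$. Two kernels are *equivalent* if they are at cut distance zero, that is, if they agree after measure-preserving relabelings [14].

### 3.2 Stochastic Block Models

A *block model* $(\mathbf s,B)$ has $c$ communities of sizes $s_i>0$, with $\sum s_i=1$. Its kernel equals $B_{ij}\ge0$ between communities $i$ and $j$.

A *planted partition* has $B_{ij}=q$ for $i\ne j$ and $B_{ii}=p_i>q$. This is the assortative case of the family used in [1]. We set $\beta_i=s_i(p_i-q)$, so that community $i$ has degree $q+\beta_i$.

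A kernel *has no communities* if there is no set of positive measure on which the rows $f(x,\cdot)$ all coincide.

### 3.3 Latent Laws

Let $\langle\cdot,\cdot\rangle$ be a nondegenerate symmetric bilinear form on $\mathbb R^r$, and let $\nu$ be a compactly supported probability measure. We put $f_\nu(x,y)=\langle\xi(x),\xi(y)\rangle$, where $\xi:[0,1]\to\mathbb R^r$ has law $\nu$. This function may take negative values. Every positive semidefinite kernel of rank $r$ is of this form, for the Euclidean product.

Suppose that $B$ is nondegenerate on $E=\{x\in\mathbb R^c:\sum x_i=0\}$. Let $o$ be the vector with sum $1$ that is $B$-orthogonal to $E$. With the form $B$ on $E$, the kernel of $(\mathbf s,B)$ is
$$o^TBo+f_\nu,\qquad \nu=\sum_i s_i\,\delta_{e_i-o}.\tag{2}$$

## 4 The Fréchet Mean and the Limiting Spectrum

Let $G_1,\dots,G_N$ have average spectrum $\bar\lambda$. Then
$$\sum_kd_A^2(G,G_k)=N\|\sigma(G)-\bar\lambda\|_2^2+\text{const},$$
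so the empirical Fréchet mean depends on the sample only through $\bar\lambda$.

Under (1), the spectrum of $G(n,\rho_nf)$ has two limits in probability. The empirical distribution of $\sigma(G)/\sqrt{n\rho_n}$ tends to a symmetric law $\mu_f$, the *bulk law* [7]. The extreme entries of $\sigma(G)/(n\rho_n)$ tend to the nonzero eigenvalues of $L_f$, the *outliers*, followed by zeros [15, 16].

**Definition 1.** Two kernels are *isospectral* if they have the same bulk law and the same outliers, with multiplicities. A kernel is *audible* if every kernel isospectral to it is equivalent to it.

No restriction is placed on the competing kernel in this definition.

## 5 Main Results

**Theorem 1 (Audibility of planted partitions).** *Fix $c\ge2$, sizes $\mathbf s$, and distinct numbers $\beta_1,\dots,\beta_c>0$. For $q\ge0$, let $f_q$ be the planted partition with $p_i=q+\beta_i/s_i$.*

1. *There is $q_0>0$ such that $f_q$ is audible for all $q<q_0$.*
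2. *If $c\ge3$, there is $q_1$ such that, for all $q>q_1$, $f_q$ is isospectral to a kernel with no communities.*
3. *If $c=2$, then $f_q$ is audible for every $q$.*
4. *For every $q$, a block model with any number of communities that is isospectral to $f_q$ is equivalent to $f_q$.*

*Proof.* Part 1 follows from Theorem 2 below. For part 2, we apply Theorem 3 to $f_0$. Its matrix is positive definite, $Ld=d^2$, and $d$ takes at least three values, so the hypotheses hold. Parts 3 and 4 are proved in Appendices B and G. $\square$

Multiplying a kernel by a constant only rescales its spectrum. Large $q$ therefore means that the ratios $p_i/q$ are close to $1$. By part 4, the failure in part 2 cannot be detected by comparing block models with one another.

The degrees must be distinct. If $\beta_1=\beta_2$, moving mass from $s_1$ to $s_2$ at fixed $\beta_i$ changes neither the bulk law nor the outliers.

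The first two parts extend beyond planted partitions.

**Theorem 2 (Nearly disconnected block models are audible).** *Let $B^0$ be diagonal, and suppose that the degrees $s_i^0B^0_{ii}$ are positive and distinct. Then every block model $(\mathbf s,B)$ in some neighborhood of $(\mathbf s^0,B^0)$ is audible.*

*Proof.* See Appendices C and D. $\square$

**Theorem 3 (Block models of low contrast are not audible).** *Let $f$ be a block model such that $B$ is nondegenerate on $E$, and such that neither $Ld$ nor $d^2+2Ld$ is an affine function of $d$. Then, for all large constants $t$, the block model $f+t$ is isospectral to a kernel with no communities.*

*Moreover, let $\nu$ be as in (2). Let $\pi$ be any compactly supported law on $E$ that shares with $\nu$ its moments of order at most two and the two numbers $M_3,M_4$ of (3). For every $\delta>0$ there is a law $\nu'$, within $\delta$ of $\pi$ in total variation, such that $t+f_{\nu'}$ and $t+f_\nu$ are isospectral for all large $t$.*

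*Proof.* See Appendices E and F. $\square$

The hypotheses say that certain polynomials in $(\mathbf s,B)$ do not vanish. They hold for almost every block model with $c\ge3$.

The construction is similar to electrostatic shielding. Each vertex contributes a logarithmic potential to the generating function of the bulk moments. We add a few vertices whose singularities surround the origin, and adjust their distribution to produce the required potential inside. The constant $t$ keeps the resulting kernel nonnegative. Theorem 2 shows that nonnegativity is a real obstruction at high contrast.

The same construction gives an existence theorem. Let $\mathrm{sc}_t$ be the centered semicircle law of variance $t\geq0$, and let $\boxplus$ denote free convolution.

**Theorem 4 (Which laws become bulk laws).** *Let $\mu$ be symmetric, compactly supported, and different from every $\mathrm{sc}_t$. Then $\mu\boxplus\mathrm{sc}_t$ is the bulk law of a kernel for some $t$ if and only if*
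$$\int x^4\,d\mu>2\Big(\int x^2\,d\mu\Big)^2.$$
*In that case, for all large $t$, it is the bulk law of a positive semidefinite kernel of rank at most three.*

*Proof.* See Appendix F. $\square$

## 6 Application to the Validation of a Fitted Model

Let $G_1,\dots,G_N$ be drawn from an unknown kernel $f'$, with $N$ fixed. Let $G$ be drawn from a proposed block model $f$. We measure the fit by
$$\Delta_n=\frac{\|\sigma(G)-\bar\lambda\|_2}{n\sqrt{\rho_n}}+\frac{\|\sigma(G)-\bar\lambda\|_\infty}{n\rho_n}.$$
The second moment of the rescaled spectrum is the rescaled number of edges, which converges. The bulk therefore converges in the quadratic Wasserstein distance $W_2$. Hence $\Delta_n$ tends in probability to a limit $\Delta(f,f')$, equal to $W_2(\mu_f,\mu_{f'})$ plus the largest difference between corresponding outliers.

**Corollary 1.** *Let $f$ be audible. For all $K,\varepsilon>0$ there is $\delta>0$ such that every kernel $f'\le K$ with $\Delta(f,f')<\delta$ is within cut distance $\varepsilon$ of $f$.*

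*Proof.* The kernels bounded by $K$ form a compact space for the cut distance. Tree densities and eigenvalues are continuous on it [14]. Thus $\Delta(f,\cdot)$ is continuous, and it vanishes only at $f$. $\square$

For the models of Theorem 2, a close enough fit thus certifies the community structure. For the models $f+t$ of Theorem 3, $\Delta_n$ can tend to zero on data with no communities.

## 7 Conclusion

For planted partitions with distinct degrees, adding the bulk to the outliers restores uniqueness among block models, as suggested in [1]. Uniqueness among all kernels holds for two communities or at high contrast, and fails for three or more communities at low contrast. We have not computed $q_0$ or $q_1$, and we do not know whether a single threshold separates the two regimes.

## Appendix A. Classic Results

### A.1 Moments of the bulk law

For a bounded symmetric $f$ of any sign, the equation $\phi=1/(1-\tau L\phi)$ has a unique power series solution $\phi=\sum_l\phi_l\tau^l$. The coefficient $\phi_l(x)$ is the sum of the rooted densities of the plane trees with $l$ edges. Their number is the Catalan number $\mathrm{Cat}_l\le4^l$. Put $M_l=\int\phi_l$. Then
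$$\begin{aligned}
M_1&=(1,L1), & M_3&=3(1,L^31)+2\textstyle\int d^3,\\
M_2&=2(1,L^21), & M_4&=4(1,L^41)+2\textstyle\int(d^4+4d^2Ld).
\end{aligned}\tag{3}$$

If $f\ge0$, then $M_l$ is the moment of order $2l$ of $\mu_f$. For $\eta>0$, the equation
$$1/v=\eta+Lv\tag{4}$$
then has a unique bounded positive solution. It is analytic in $\eta$, and
$$V(\eta):=\int v=\int\frac{\eta}{\eta^2+x^2}\,d\mu_f(x).$$
For these facts see [6, 7].

For large $\eta$ we have $\eta v=\phi(-\eta^{-2})$, which also defines $v$ and $V$ for signed $f$. By (4),
$$V_{f+t}(\eta)=V_f\big(\eta+tV_{f+t}(\eta)\big).\tag{5}$$
So the numbers $M_l(f)$ determine the numbers $M_l(f+t)$. The same equation characterizes free convolution with $\mathrm{sc}_t$ [17].

For $f=f_\nu$, put $m(\tau)=\int\xi\phi\,d\nu=\sum_l m_l\tau^l$. Then
$$m=\int\frac{\xi\,d\nu(\xi)}{1-\tau\langle\xi,m\rangle},\qquad \langle m,m\rangle=\sum_{l\ge1}M_l\tau^{l-1}.\tag{6}$$
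Here $m_0$ is the mean of $\nu$, and $m_1=Cm_0$, where $Cx=\int\xi\langle\xi,x\rangle\,d\nu$. We use (6) to define $M_l(\nu)$ for complex measures as well. Formulas (3) remain valid, with $(1,L^k1)=\langle m_0,C^{k-1}m_0\rangle$ and with $d$ and $Ld$ replaced by
$$a_1(\xi)=\langle\xi,m_0\rangle,\qquad a_2(\xi)=\langle\xi,m_1\rangle.$$

### A.2 Perturbations of the semicircle law

**Lemma 1 ([13]).** *Let $\mathcal R$ be holomorphic on $|z|<2$, real on the real axis, and uniformly close enough to $z$. Then there is an atomless probability measure $\kappa$ on $[-3,3]$ whose Cauchy transform $\int(w-y)^{-1}d\kappa(y)$ is, near infinity, the inverse of $K(z)=1/z+\mathcal R(z)$.*

*Proof.* We have $\operatorname{Im}K=(\vartheta-|z|^{-2})\operatorname{Im}z$, where $\vartheta=\operatorname{Im}\mathcal R/\operatorname{Im}z$ is $C^1$-close to $1$ on $|z|\le3/2$. There, $\{|z|^2\vartheta<1\}$ is a Jordan domain close to the unit disc, and $K$ maps its boundary into $[-3,3]$.

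By the argument principle, $K$ takes each value outside $[-3,3]$ exactly once in this domain. The inverse is bounded, behaves as $1/w$ at infinity, and maps the upper half-plane into the lower one. It is therefore the Cauchy transform of a probability measure with bounded density. $\square$

## Appendix B. Two communities with different degrees are audible

We prove this for every such block model $f$, assortative or not. Let $\lambda_1,\lambda_2$ be the eigenvalues of $L_f$ on the functions that are constant on communities. They are distinct, since $d$ is not constant. Let $L$ and $d$ now refer to any kernel isospectral to $f$. We claim that
$$Ld=(\lambda_1+\lambda_2)d-\lambda_1\lambda_2.\tag{7}$$
This is clear if one eigenvalue is zero, since $L$ then has rank one. Otherwise, $M_1$ and $M_2$ determine the squared norms of the projections of $1$ on the two eigenspaces. These sum to $1$, as they do for $f$. Hence $(L-\lambda_1)(L-\lambda_2)1=0$, which is (7).

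By (7), all the numbers $(1,L^k1)$ agree with those of $f$. By (3) and (7), so do $\int d^3$ and $\int d^4$. If $d_1,d_2$ are the degrees of $f$, we obtain $\int(d-d_1)^2(d-d_2)^2=0$. Thus $d$ has the same two-point law as for $f$. The operator $L$ acts on the span of $1$ and $d$ as $L_f$ does, and this accounts for all its nonzero eigenvalues. $\square$

## Appendix C. Mixtures of semicircle laws are extremal

**Lemma 2.** *Let $f$ be a kernel and put $y=-v'/v$, where primes on $v,y,V$ denote derivatives in $\eta$. For every $\eta>0$,*
$$-V'''(\eta)\ge\frac32\iint f(x_1,x_2)\,v(x_1)v(x_2)\,\big(y(x_1)^2-y(x_2)^2\big)^2\,dx_1dx_2 .$$

*Proof.* Let $F\psi=vL(v\psi)$. This operator is symmetric, has a nonnegative kernel, and satisfies $F1=1-\eta v$. Since $v$ is bounded below, $\|F\|<1$. Differentiating (4) twice gives
$$(1+F)y=v,\qquad y'=-(1+F)^{-1}(1-F)y^2 .$$
Hence $v''=v(y^2-y')=2v(1+F)^{-1}y^2$, and $V''=2\int y^3$. Differentiating once more,
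$$-V'''=6\big(y^2,(1+F)^{-1}(1-F)y^2\big)\ge3\big(y^2,(1-F)y^2\big).$$
Since $F1\le1$, the last inner product is at least half the double integral. $\square$

From here to the end of Appendix D, $\mathbb R^c$ is Euclidean. We write $f^0$ for the diagonal model of Theorem 2, and $\beta_i=s_i^0B_{ii}^0$.

Call a probability measure $\nu$ with finite mean *acute* if $\langle\xi,\xi'\rangle\ge0$ on its support. We will use the following observation.

$(*)$ If $\langle e,\xi\rangle\ge0$ on the support of $\nu$ and $\langle e,m_0\rangle=0$, then $e$ is orthogonal to the support.

Applying $(*)$ to limits of the vectors $\xi/|\xi|$ shows that, on the support of an acute law, $\langle\xi,m_0\rangle\ge\text{const}\cdot|\xi|$ with a positive constant.

**Lemma 3.** *If $\nu$ is acute and compactly supported in $\mathbb R^c$, and $f_\nu$ has the bulk law of $f^0$, then $f_\nu$ is equivalent to $f^0$.*

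*Proof.* We have $V=\sum_is_i^0\big(\sqrt{\eta^2+4\beta_i}-\eta\big)/(2\beta_i)$. As $\eta\downarrow0$, $V$ and $V'$ stay bounded and $V'''\to0$. In particular $\nu\{0\}=0$. Write
$$1/v=\eta+\langle\xi,w\rangle,\qquad y=v\,(1-\langle\xi,w_1\rangle),$$
where $w=\int\xi v\,d\nu$ and $w_1=\int\xi vy\,d\nu$.

The vector $w$ is bounded, so $v$ is bounded below. Then $1/v\ge\text{const}\cdot\langle\xi,m_0\rangle$, so $|\xi|v$ is bounded. Since $F$ is positive semidefinite, $\|y\|_2^2\le(y,v)=-V'$. Thus $w_1$ is bounded too.

Along a sequence $\eta\downarrow0$, the vectors $w$ and $w_1$ converge, so $v$ and $y$ converge pointwise. By uniform integrability, the limits satisfy $F1=1$ and $y+Fy=v>0$.

Call two points adjacent if their inner product is positive. By Lemma 2 and Fatou's lemma, $|y|$ agrees on almost all adjacent pairs. Hence $|Fy|\le|y|$, which forces $y>0$. Then $Fy=y$, so $v=2y$ agrees on adjacent pairs. Now $F1=1$ reads $v^2d=1$, and $d$ agrees on adjacent pairs.

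It follows that $M_l=\mathrm{Cat}_l\int d^l$, so $d$ has law $\sum_i s_i^0\delta_{\beta_i}$. The indicator of $\{d=\beta_i\}$ is an eigenfunction with eigenvalue $\beta_i$. Since the rank is at most $c$, there are no other nonzero eigenvalues. $\square$

## Appendix D. Nearly disconnected block models are audible

Suppose that Theorem 2 fails. Then there are block models $\theta_k\to\theta^0=(\mathbf s^0,B^0)$, each isospectral to a kernel that is not equivalent to it. The outliers show that these kernels are positive semidefinite of rank $c$. So they are $f_{\nu_k}$ for acute laws $\nu_k$ on $\mathbb R^c$, with $\int|\xi|^2d\nu_k$ bounded.

### D.1 The competing kernels converge

The star is a plane tree, so $\int d^l\le M_l$ for all $l$. Hence the degrees are bounded by a constant $K$, uniformly in $k$, and $0\le\phi_l\le(4K)^l$.

Pass to a weakly convergent subsequence $\nu_k\to\nu$. The means converge. So $\nu$ is acute and $\langle\xi,m_0\rangle\le K$ on its support, which is therefore compact. The function $\phi_l$ is a polynomial in $\langle\xi,m_0\rangle,\dots,\langle\xi,m_{l-1}\rangle$, and $\xi\phi_l$ is uniformly integrable. By induction, $m_l(\nu_k)\to m_l(\nu)$ for every $l$. Thus $f_\nu$ has the bulk law of $f^0$.

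By Lemma 3, $\nu=\sum_is_i^0\delta_{\xi_i}$, where the $\xi_i$ are orthogonal and $|\xi_i|^2=B_{ii}^0$. The supports of the $\nu_k$ are uniformly bounded. Otherwise a limiting direction of unbounded support points would satisfy the hypotheses of $(*)$, and would be orthogonal to every $\xi_i$.

We now use coordinates $\xi=\sum_j\lambda_j\xi_j$. By acuteness, every limit of support points of the $\nu_k$ has $\lambda\in[0,\infty)^c$.

### D.2 Linearization

For a compactly supported acute law $\nu$ and $\eta>0$, put
$$\Phi_\nu(\eta)=\max_w\mathcal F_\nu(w),\qquad \mathcal F_\nu(w)=\int\log(\eta+\langle\xi,w\rangle)\,d\nu-\tfrac12|w|^2.$$
The function $\mathcal F_\nu$ is strongly concave, and its maximizer is $w=\int\xi v\,d\nu$. We have $\Phi_\nu'=V$, and $\Phi_\nu-\log\eta\to0$ at infinity. So $\Phi_\nu$ depends only on the bulk law.

Partition the space into cells according to the nearest of $e_1,\dots,e_c$. Let $\bar\nu_k$ be obtained by moving the mass of cell $i$ to its barycenter $\bar\lambda_{k,i}$. It defines a block model $\bar\theta_k\to\theta^0$. Put
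$$\epsilon_k=\sum_i\int_{\text{cell }i}|\lambda-\bar\lambda_{k,i}|^2d\nu_k,\qquad \delta_k=\epsilon_k+|\bar\theta_k-\theta_k|.$$
Then $\delta_k\to0$, and $\delta_k>0$ because the kernels are not equivalent.

Fix $\eta$, and let $\bar w$ maximize $\mathcal F_{\bar\nu_k}$. On the convex hull of the support of $\nu_k$ we have $\langle\xi,\bar w\rangle\ge0$. Taylor's formula gives $\nabla\mathcal F_{\nu_k}(\bar w)=O(\epsilon_k)$. By strong concavity,
$$0=\Phi_{\nu_k}-\Phi_{\theta_k}=\int\log(\eta+\langle\xi,\bar w\rangle)\,d(\nu_k-\bar\nu_k)+\big(\Phi_{\bar\theta_k}-\Phi_{\theta_k}\big)+O(\epsilon_k^2).\tag{8}$$

At $\theta^0$, the quantity $\eta+\langle\xi,w\rangle$ equals
$$Y_\lambda=\eta+\sum_j\lambda_jg_j,\qquad g_j=\frac{R_j-\eta}2,\qquad R_j=\sqrt{\eta^2+4\beta_j}.$$
Write $Y_j=Y_{e_j}$, so that $g_jY_j=\beta_j$. The derivative of $\Phi_\theta$ at $\theta^0$ in a direction $(\dot{\mathbf s},\dot B)$ is
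$$\sum_i\dot s_i\log Y_i+Q(g),\qquad Q(g)=\frac12\sum_{i,j}\frac{\dot B_{ij}s_i^0s_j^0}{\beta_i\beta_j}\,g_ig_j .$$

Divide (8) by $\delta_k$. On cell $i$, subtract from the logarithm its first-order Taylor polynomial at the barycenter, and write $\lambda=\bar\lambda_{k,i}+re$ with $|e|=1$. The remainder divided by $r^2$ is continuous up to $r=0$. The measures $\delta_k^{-1}r^2\nu_k$ have mass at most $1$ on a compact set of pairs $(r,e)$. Along a subsequence they converge, and so does $(\bar\theta_k-\theta_k)/\delta_k$. Separating $r>0$ from $r=0$, we obtain, for all $\eta>0$,
$$\sum_i\int\Big(\log\frac{Y_\lambda}{Y_i}-\frac{Y_\lambda}{Y_i}+1\Big)d\Lambda_i(\lambda)=\sum_i\frac{Q_i(g)}{Y_i^2}-\sum_i\dot s_i\log Y_i-Q(g).\tag{9}$$
Here:

- $\Lambda_i$ is a positive measure on a bounded subset of $[0,\infty)^c\setminus\{e_1,\dots,e_c\}$, with $\int|\lambda-e_i|^2d\Lambda_i<\infty$;
- $Q_i$ is a positive semidefinite quadratic form;
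- $\sum_i\dot s_i=0$.

By the choice of $\delta_k$, the objects $\Lambda_i,Q_i,\dot{\mathbf s},Q$ are not all zero. We now show that they are.

### D.3 Counting zeros

Let $X$ be the curve $\{R_j^2=\eta^2+4\beta_j,\ 1\le j\le c\}$ in $\mathbb C^{c+1}$. The branch points $\pm2\mathrm i\sqrt{\beta_j}$ are distinct. So $X$ is smooth and connected, and so are its two halves $\{\pm\operatorname{Im}\eta>0\}$. The $Y_j$ do not vanish on $X$.

Let $U$ and $H$ be the real parts of the left and right sides of (9). Both are defined on $X$, and $H$ is harmonic. On a compact subset of $X$, the part of $\Lambda_i$ near $e_i$ contributes a harmonic function, and the rest of $\Lambda_i$ is finite. Thus $U$ is subharmonic. Its Riesz measure is the zero-counting measure of $Y_\lambda$, integrated against $\Lambda=\sum_i\Lambda_i$.

By (9), $U=H$ near the half-line where $\eta$ and all $R_j$ are positive. This equality propagates through connected open sets on which almost all $Y_\lambda$ have no zeros.

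*Step 1: $\sum_j\lambda_j=1$ for $\Lambda$-almost every $\lambda$.* Take principal square roots, and remove from the $\eta$-plane the sets $(-\infty,0]$ and $\pm \mathrm i[2\min_j\sqrt{\beta_j},\infty)$. The remaining domain is connected. Where $\operatorname{Re}\eta\ge0$ we have $\operatorname{Re}g_j>0$, so $Y_\lambda\ne0$. Where $\operatorname{Re}\eta<0$, put $\omega=\eta^{-2}$. Then
$$\frac{2Y_\lambda}\eta=Z_\lambda(\omega):=2-\sum_j\lambda_j\Big(1+\sqrt{1+4\beta_j\omega}\Big).$$
Because $\lambda\ge0$, this function has no nonreal zeros. Hence $U=H$ on the whole domain.

In the disc $|\omega|<1/(4\max_j\beta_j)$, monotonicity on the real axis shows that $Z_\lambda$ has at most one zero, counted with multiplicity. The zero of $Z_{e_i}$ is at the origin. Since $\sum_i\dot s_i=0$, both $U$ and $H$ extend to functions of $\omega$ on the punctured disc. There $H$ is the real part of a holomorphic function, so its mean over $|\omega|=r$ does not depend on $r$. The same holds for $U$, which equals $H$ off the real axis.

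Let $z_\lambda(r)\le1$ be the number of zeros of $Z_\lambda$ in $|\omega|<r$. Jensen's formula gives
$$\int\!\!\int_{r_1}^{r_2}\big(z_\lambda(r)-1\big)\frac{dr}r\,d\Lambda(\lambda)=0$$
for all small $r_1<r_2$. Hence $Z_\lambda(0)=0$ almost everywhere, which is the claim.

*Step 2: $\Lambda=0$.* Now $Y_\lambda=\sum_j\lambda_jY_j$. Since $\eta=Y_j-\beta_j/Y_j$, every $\operatorname{Im}Y_j$ has the sign of $\operatorname{Im}\eta$. So $Y_\lambda$ has no zeros on either half of $X$, and $U=H$ almost everywhere on $X$. The Riesz measure of $U$ therefore vanishes, and almost every $Y_\lambda$ has no zeros on $X$.

But $\lambda$ is not a vertex of the simplex, so $0<\lambda_j<1$ for some $j$. On the real branch where only $R_j$ is negative,
$$2Y_\lambda=\eta+(1-2\lambda_j)|\eta|+o(1)\qquad(\eta\to\pm\infty).$$
This function changes sign. Hence $\Lambda=0$.

*Step 3: the other terms vanish.* We now have $H=0$ on $X$. Given a set $I$ of indices, let $\eta\to+\infty$ on the real branch where $R_j<0$ exactly for $j\in I$. Then $g=-\eta\mathbf 1_I+O(1/\eta)$. Also $Y_j\sim-\beta_j/\eta$ for $j\in I$, and $Y_j\sim\eta$ otherwise.

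The terms of order $\eta^4$ give $\sum_{i\in I}Q_i(\mathbf 1_I)/\beta_i^2=0$. So $\mathbf 1_I$ is in the null space of $Q_i$ whenever $i\in I$. These vectors span $\mathbb R^c$, and $Q_i=0$. The terms of order $\eta^2$ then give $Q(\mathbf 1_I)=0$ for all $I$, so $Q=0$. Finally, the logarithmic terms give $\sum_{i\in I}\dot s_i=0$ for all $I$.

This contradiction proves Theorem 2. $\square$

## Appendix E. A small set of vertices can correct all the higher moments

For a given law, let $\mathcal P$ be the span of the polynomials of degree at most two, together with $a_1^3$ and $a_1^4+4a_1^2a_2$. By (3), the integrals of the elements of $\mathcal P$ determine $M_1,\dots,M_4$.

**Lemma 4.** *Let $\pi$ be a compactly supported probability measure that dominates a positive multiple of Lebesgue measure on some ball. Suppose that its vectors $m_0,m_1$ are linearly independent. Let $(N_l)$ be a real sequence of at most exponential growth, with $N_l=M_l(\pi)$ for $l\le4$.*

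*Then there are compactly supported probability measures $\nu'$, arbitrarily close to $\pi$ in total variation, such that $\nu'-\pi$ has no atoms, $\nu'$ and $\pi$ have the same moments of order at most two, and $M_l(\nu')=N_l$ for all $l$.*

*Proof.* Let $T$ be large, and put
$$\varepsilon=T^{-9/2},\qquad h=T^{-1/2}=\varepsilon T^4 .$$
Choose $u_1,u_2$ with $\langle u_i,m_{j-1}\rangle=\delta_{ij}$ for $i,j\in\{1,2\}$. We will place mass $\varepsilon$ on the segment
$$\xi(y)=Ty\,u_1-T^2u_2,\qquad |y|\le3,$$
with $y$ distributed according to a law $\kappa$ close to $\mathrm{sc}_1$. Throughout, $\tau=\zeta/T$ with $|\zeta|<3$.

*Step 1: the main part.* Add to $\pi$ a small density $P\in\mathcal P$ on the ball. Consider the polynomial map that sends $P$ to the moments of order at most two and to $M_3,M_4$. By (3), an element of the null space of its derivative at $0$ is orthogonal to $\mathcal P$ in $L^2$ of the ball. So the derivative is invertible.

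For $|\alpha_3|,|\alpha_4|<1$, the inverse function theorem gives a measure $\tilde\pi$, holomorphic in $(\alpha_3,\alpha_4)$ and with $P=O(h)$, that has the following properties. Its moments of order at most two are those of $\pi-\varepsilon\,\xi_*\mathrm{sc}_1$, and
$$M_3(\tilde\pi)=N_3+2\varepsilon T^3\alpha_3,\qquad M_4(\tilde\pi)=N_4+2\varepsilon T^4\alpha_4 .$$
For real parameters, $\tilde\pi$ is positive and has mass $1-\varepsilon$. Its mean and second-moment operator are
$$m_0+\varepsilon T^2u_2,\qquad C-\varepsilon T^2u_1\langle u_1,\cdot\rangle-\varepsilon T^4u_2\langle u_2,\cdot\rangle .$$
Hence $M_1(\tilde\pi)=N_1+O(\varepsilon h)$ and $M_2(\tilde\pi)=N_2+2\varepsilon T^2+O(\varepsilon h)$.

Let $\tilde m$ solve (6) for $\tilde\pi$, and put $N(\tau)=\sum_lN_l\tau^{l-1}$. The terms with $l\ge5$ contribute $O(T^{-4})=O(\varepsilon Th)$. Therefore
$$\langle\tilde m,\tilde m\rangle-N(\tau)=2\varepsilon T\big(\zeta+\alpha_3\zeta^2+\alpha_4\zeta^3+O(h)\big).\tag{10}$$

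*Step 2: the segment as a source term.* Let $\chi_0,\chi_1$ be holomorphic on $|\zeta|<3$, with supremum norm less than $1$. Put
$$\gamma_0=1+\zeta\chi_0,\qquad\gamma_1=\zeta+\chi_1,\qquad J=\varepsilon\,(T\gamma_1u_1-T^2\gamma_0u_2).$$
Define $m(\zeta)$, by contraction near $m_0$, as the solution of
$$m=\int\frac{\xi\,d\tilde\pi}{1-\tau\langle\xi,m\rangle}+J.\tag{11}$$
Both $m$ and $\tilde m$ equal $m_0+\tau m_1+O(h/T)$, and
$$m-\tilde m=J+\tau CJ+O(h|J|/T).$$
Since $|J|=O(\varepsilon T^2)$, it follows that
$$\langle m,m\rangle-\langle\tilde m,\tilde m\rangle=2\langle m_0+2\tau m_1,J\rangle+O(\varepsilon Th)=2\varepsilon T\big(\gamma_1-2\zeta\gamma_0+O(h)\big).\tag{12}$$
On the segment,
$$1-\tau\langle\xi(y),m\rangle=1+\zeta b_2-\zeta b_1y,$$
where $b_1=\langle u_1,m\rangle=1+O(h)$ and $b_2=T\langle u_2,m\rangle=\zeta+O(h)$.

*Step 3: solving for the source.* We impose the two equations
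$$(1+\zeta b_2)\gamma_0-\zeta b_1\gamma_1=1,\qquad \langle m,m\rangle=N(\tau).\tag{13}$$
The first is equivalent to $\chi_0+b_2\gamma_0-b_1\gamma_1=0$. By (10) and (12), the system takes the form
$$(1+\zeta^2)\chi_0-\chi_1=O(h),\qquad \chi_1-2\zeta^2\chi_0+\alpha_3\zeta^2+\alpha_4\zeta^3=O(h).$$

The left sides define an isomorphism from $H^\infty\times H^\infty\times\mathbb C^2$ to $H^\infty\times H^\infty$. Indeed, their sum is
$$(1-\zeta^2)\chi_0+\alpha_3\zeta^2+\alpha_4\zeta^3.$$
Its values at $\zeta=\pm1$ determine $\alpha_3$ and $\alpha_4$. Division then gives $\chi_0$, and the first equation gives $\chi_1$.

The right sides are holomorphic in $(\chi_0,\chi_1,\alpha_3,\alpha_4)$ and uniformly $O(h)$ on the unit ball. By Cauchy's estimates, their Lipschitz constants on the ball of radius $1/2$ are $O(h)$. The contraction principle gives a solution of norm $O(h)$. By uniqueness it is invariant under complex conjugation.

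*Step 4: the source comes from a positive measure.* The map $z=\zeta b_1\gamma_0=\zeta+O(h)$ fixes $0$ and has a holomorphic inverse on $|z|<2$. Define $\mathcal R(z)=\gamma_1/\gamma_0=z+O(h)$, and let $\kappa$ be given by Lemma 1. By (13),
$$\frac1z+\mathcal R(z)=\frac{1+\zeta b_2}{\zeta b_1}.$$
For small $\zeta$ this gives the first identity below, and (13) then gives the second:
$$\int\frac{d\kappa(y)}{1+\zeta b_2-\zeta b_1y}=\gamma_0,\qquad\int\frac{y\,d\kappa(y)}{1+\zeta b_2-\zeta b_1y}=\gamma_1 .$$
So (11) is the first equation of (6) for the probability measure $\nu'=\tilde\pi+\varepsilon\,\xi_*\kappa$. By (13), $M_l(\nu')=N_l$ for every $l$. The difference $\nu'-\pi$ has no atoms and has total variation $O(h)$.

It remains to check the low moments. Let $\bar y=\int y\,d\kappa$. The mean of $\nu'$ is $m_0+\varepsilon T\bar yu_1$, so $M_1(\nu')=M_1(\pi)$ reads
$$\bar y\,\big(2+\varepsilon T\bar y\langle u_1,u_1\rangle\big)=0.$$
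Thus $\bar y=0$. Then $M_2(\nu')=M_2(\pi)$ gives $\int y^2d\kappa=1$. So $\kappa$ has the first two moments of $\mathrm{sc}_1$, and $\nu'$ has those of $\pi$. $\square$

## Appendix F. Isospectral kernels and prescribed bulk laws

*Proof of Theorem 3.* Let $\nu$ be as in (2). The function $a_1$ differs from $d$ by a constant, and $a_2$ differs from $Ld$ by an affine function of $d$. So, on the support of $\nu$, neither $a_2$ nor $a_1^2+2a_2$ is affine in $a_1$. In particular $a_1$ is not constant, and $m_0,m_1$ are independent.

We claim that if $P\in\mathcal P$ is nonnegative on $E$ and vanishes on the support of $\nu$, then $P=0$. Write
$$P=k_4(a_1^4+4a_1^2a_2)+k_3a_1^3+P_2,\qquad\deg P_2\le2 .$$
If $k_4=0$, nonnegativity forces $k_3=0$. The zero set of $P_2$ is then an affine subspace containing the support, so it is all of $E$.

Suppose that $k_4\ne0$. On the line through two support points, $P$ has two double zeros, so it is even about their midpoint. Let $[\,\cdot\,]$ denote the increment between the two points. The vanishing of the cubic term reads
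$$[a_1]^2\,\big[\,2k_4(a_1^2+2a_2)+k_3a_1\,\big]=0 .$$
Thus $2k_4(a_1^2+2a_2)+k_3a_1$ agrees at any two support points where $a_1$ differs. Since $a_1$ is not constant, this function is constant on the support. This contradicts the hypothesis and proves the claim.

Consider the convex cone of functionals on $\mathcal P$ given by continuous, compactly supported, nonnegative densities. Its dual cone consists of the nonnegative elements of $\mathcal P$. By the claim, integration against $\nu$ lies in the interior of the closure of the cone, and hence in the cone. So some law $\pi_0$ with a continuous density has the same $\mathcal P$-moments as $\nu$.

Apply Lemma 4 with $N_l=M_l(\nu)$. Starting from $\pi_0$, we obtain an atomless law $\nu'$. Starting from $(1-\delta')\pi+\delta'\pi_0$ with $\delta'$ small, we obtain a law $\nu'$ within $\delta$ of $\pi$.

For large $t$, the function $t+f_{\nu'}$ is nonnegative. By (5), it has the bulk law of $t+f_\nu$. It also has the same outliers, since the traces of the powers of its operator depend only on the moments of order at most two. Finally, distinct points $\xi$ give distinct rows. So an atomless $\nu'$ gives a kernel with no communities. $\square$

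*Proof of Theorem 4.* Put $N_l=\int x^{2l}d\mu$. The fourth free cumulant $N_2-2N_1^2$ is unchanged by convolution with $\mathrm{sc}_t$. For a bulk law, it equals twice the variance of $d$, by (3). If this variance vanishes, the bulk law is semicircular, and then so is $\mu$. The condition is therefore necessary.

Conversely, rescale so that $N_1=1$, and put $k=N_2/2>1$. Let $A$ be a random variable with a continuous, compactly supported density and
$$\mathbb EA=1,\qquad\mathbb EA^2=k,\qquad 3(k^2+1)+2\,\mathbb EA^3=N_3 .$$
Its fourth moment can be taken as large as we wish. Let $Z$ be independent, centered and uniform. Put $A'=\ell(A)-A^2+Z$, where the affine function $\ell$ is chosen so that $\mathbb EA'=k$ and $\mathbb EAA'=k^2+1$. It depends only on the first three moments of $A$.

Let $\pi$ be the law of $(A,\,A'-kA)$ in the Euclidean plane. Then $m_0=(1,0)$, $m_1=(k,1)$, $a_1=A$ and $a_2=A'$. By (3), $M_l(\pi)=N_l$ for $l\le3$, and
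$$M_4(\pi)=4\,\mathbb E\,\ell(A)^2+4\,\mathbb EZ^2-2\,\mathbb EA^4.$$
Take $\mathbb EA^4$ large, and then choose $\mathbb EZ^2>0$ so that this equals $N_4$. Lemma 4 gives $\nu'$ with $M_l(\nu')=N_l$ for all $l$. By (5), for large $t$, the kernel $t+f_{\nu'}$ has bulk law $\mu\boxplus\mathrm{sc}_t$. $\square$

## Appendix G. No other block model is isospectral to a planted partition with distinct degrees

Put $u=\eta+qV$, and let $X$ be the curve of Appendix D with $u$ in place of $\eta$. Write $R_0=u$. The solution of (4) for $f_q$ is
$$v_i=\frac2{R_0+R_i}=\frac{R_i-R_0}{2\beta_i}.$$
So $V$ and $\eta$ are linear forms in $R_0,\dots,R_c$. Let $P_\pm$ be the points at infinity where $R_i\sim\pm u$ for all $i\ge1$.

Let $(\hat{\mathbf s},\hat B)$ be isospectral to $f_q$. Then $\hat B$ is positive semidefinite of rank $c$. Its solution $(\hat v_j)$ is algebraic, so together with the $R_i$ it generates the function field of a compact branched cover $\hat X$ of the completion of $X$.

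With $x_j=\hat s_j\hat v_j$, equation (4) gives $x^*\hat Bx\le1+|\eta V|$. Hence $1/\hat v_j=\eta+(\hat Bx)_j=O(1+|u|)$ on $\hat X$.

By (4) and the symmetry of $\hat B$, any two points $P,P'$ satisfy
$$\sum_j\hat s_j\Big(\frac{\hat v_j(P)}{\hat v_j(P')}-\frac{\hat v_j(P')}{\hat v_j(P)}\Big)=V(P)\eta(P')-V(P')\eta(P).$$
The same identity holds for $(s_i,v_i)$. Let $P$ and $P'$ tend to one point, with local coordinates in a fixed ratio $z$. If $\hat o_j$ and $o_i$ are the orders of $\hat v_j$ and $v_i$ at that point, then
$$\sum_j\hat s_j\big(z^{\hat o_j}-z^{-\hat o_j}\big)=\sum_is_i\big(z^{o_i}-z^{-o_i}\big).\tag{14}$$

Let $e\ge0$ be the pole order of $u$ there. We know that $o_i=\pm e$ and $\hat o_j\le e$. A term with $\hat o_j<-e$ could not cancel in (14). So $\hat v_j=O(1+|u|)$ as well.

Above $P_\pm$, (14) forces $\hat o_j=\pm e$ for every $j$. In particular $\hat v\to0$ above $P_+$. For large $|\eta|$, equation (4) has only one small solution, so the cover has degree one.

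Expand $\hat v_j$ and $1/\hat v_j$ over $\mathbb C(u)$ in the products of distinct $R_i$, $i\ge1$. Averaging over sign changes shows that each term is $O(1+|u|)$. Both functions are therefore affine in $R_0,\dots,R_c$. They are odd, so
$$1/\hat v_j=\sum_ib_iR_i,\qquad\hat v_j=\sum_ib_i'R_i .$$
Their product is $1$. Hence $b_ib_k'+b_kb_i'=0$ for $i\ne k$, and $\sum_ib_ib_i'=0$. It follows that $b$ has exactly two nonzero entries, and that their squares are equal. Since $1/\hat v_j\sim u$ at $P_+$, we get $1/\hat v_j=(R_i+R_k)/2$. This function vanishes at $P_-$, so one of the two indices is $0$.

Every $\hat v_j$ is therefore one of the $v_i$. Group the communities accordingly. The $v_i$ are linearly independent, so group $i$ has mass $s_i$. For the same reason, (4) shows that the competing operator acts on the indicators of the groups as $L_{f_q}$ does. This accounts for all $c$ of its nonzero eigenvalues, so the two kernels are equivalent. $\square$
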